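# Minimax Prediction of Linear Systems via Calibration

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A linear system with $d$ hidden states has about $d$ parameters per input, but its square loss is not convex in them. This paper gives a deterministic polynomial time forecaster whose regret is linear in $d$, up to logarithmic factors. The bound holds on every bounded sequence and against every $d$-state system with a polynomially bounded impulse response. It needs no stability margin, no real eigenvalues and no knowledge of $d$. For a single input, the same forecaster attains the minimax regret, up to logarithms, for every polynomially bounded profile of Hankel singular values, which covers systems of infinite order. Both results follow from a calibration theorem, obtained by regressing on short-time Fourier coefficients of the inputs and of the forecaster's own predictions.**

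## I. Introduction

Suppose that at each time $t=1,\dots,T$ a forecaster sees an input $x_t\in[-1,1]^m$, announces $\widehat y_t$, and then sees an outcome $y_t\in[-1,1]$. Nothing is assumed about how the data arise. In particular, the input may contain earlier outcomes. The *regret* to another sequence of predictions $q$ is

$$\mathrm{Reg}(q)=\sum_{t=1}^T(\widehat y_t-y_t)^2-\sum_{t=1}^T(q_t-y_t)^2 .$$

If $q_t$ is a linear function of the last $d$ inputs, with bounded coefficients, then online ridge regression has regret $O(md\ln T)$. Now let $q$ come from a system with a hidden state $\xi_t\in\mathbb R^d$:

$$\xi_0=0,\qquad \xi_t=\Phi\xi_{t-1}+Bx_t,\qquad q_t=c^\top\xi_t. \tag{1}$$

ARMA predictors and steady state Kalman predictors have this form. The map from $x$ to $q$ still has $O(md)$ parameters, but its memory can be as long as the whole sequence. Can an efficient algorithm still have regret of about $md$?

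Exponential weights over a net of systems takes time exponential in $d$. Spectral filtering is efficient and has regret $\tilde O(\sqrt T)$ for symmetric $\Phi$ [Hazan et al.(2017)]. Its extension to complex eigenvalues also pays a multiple of the total noise energy [Hazan et al.(2018)]. Polylogarithmic bounds are known against predictors that forget exponentially fast ([Tsiamis and Pappas(2020)], [Ghai et al.(2020)], [Pai and Zheng(2026)]), and under restrictions on the arguments of the eigenvalues ([Rashidinejad et al.(2020)], [Marsden and Hazan(2026)]). Several of these papers let the outcomes grow with time, which we do not. [Rashidinejad et al.(2020)] also show that with complex eigenvalues, approximating all two-state predictors takes $\Omega(T)$ fixed filters. An efficient method with error nearly linear in the order is known for a different problem, the offline denoising of a linear recurrence without inputs [Ostrovskii(2024)].

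We approach the question through calibration. With $f=q-\widehat y$, and with the Euclidean inner product and norm on sequences of length $T$,

$$\mathrm{Reg}(q)=2\langle f,y-\widehat y\rangle-\|f\|^2. \tag{2}$$

The inner product is the calibration error for the test $f$. [Foster and Kakade(2006)] show that once $\widehat y_t$ is added to a short list of regressors, the calibration error for each of them is bounded in proportion to its own norm. Equation 2 calls for a bound of just this form. However, our tests form an infinite, nonconvex family.

We prove such a bound for the whole family. If $f$ is the output of a filter of order $d$, driven by the inputs *and by our own predictions*, then

$$|\langle f,y-\widehat y\rangle|\le \tilde O\big(\sqrt{md}\,\big)\,\big(\|f\|+1/T\big).$$

Here $\tilde O$ hides powers of $\log(mRT)$, where $R$ bounds the impulse response of the filter. Hence the regret to (1) is $\tilde O(md)$, for all $d$ at once.

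Calibration errors add over sums of tests, so we can go beyond finite order. Take $m=1$ and any filter $q_t=\sum_{j<t}g_jx_{t-j}$ whose Hankel singular values satisfy $R\ge\sigma_1\ge\sigma_2\ge\cdots$. Our main result is that

$$\mathrm{Reg}(q)\le\tilde O\Big(1+\max_{1\le k\le T}\min\big\{k,\ \sigma_k\sqrt{kT}\big\}\Big). \tag{3}$$

For every profile $(\sigma_k)$, we show that no algorithm, however slow, improves on the maximum in (3) by more than a factor $O(\sqrt{\ln T})$. For example, consider the unit ball of the Hankel nuclear norm, the usual convex surrogate for low order (see [Shah et al.(2012)]). Its minimax regret is $T^{1/3}$ up to logarithms, and this rate is attained in polynomial time. To our knowledge, neither (3) nor a regret nearly linear in $d$ was previously known for an efficient algorithm.

The idea is to cut $f$ into pieces that each occupy one band of frequencies and have a limited memory. Each piece then lies close to one of polynomially many fixed linear spaces, and we can calibrate on all of these together. The pieces will have total dimension $\tilde O(md)$ and total energy $\tilde O(\|f\|^2)$, whatever the inputs are. Passing from local guarantees to a piecewise comparator is familiar from sleeping experts [Blum and Mansour(2007)]. The difficulty here is that the cutting must be done by causal filters. Regressing on past predictions is also an old idea in system identification, where its analysis uses a positive real condition [Ljung(1977)]. We need no such condition.

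Section II recalls two facts about online regression. Section III gives the algorithm and the calibration theorem. Section IV derives the regret bounds and the lower bound, and Section V discusses stochastic data.

## II. Online Regression

Given features $\psi_t\in\mathbb R^D$ and $\lambda>0$, clipped ridge regression predicts $\mathrm{clip}(\theta_t\cdot\psi_t)$. Here $\mathrm{clip}$ is the projection onto $[-1,1]$, and

$$\theta_t=\arg\min_\theta\Big\{\sum_{u<t}(\theta\cdot\psi_u-y_u)^2+\lambda\|\theta\|^2\Big\}.$$

*Theorem 2.1:* ([Vovk(2001)], [Azoury and Warmuth(2001)]) If $|y_t|\le1$ and $\|\psi_t\|_\infty\le X$ for all $t$, then for all $\theta$,

$$\sum_{t}(\mathrm{clip}(\theta_t\cdot\psi_t)-y_t)^2\le\sum_t(\theta\cdot\psi_t-y_t)^2+\lambda\|\theta\|^2+4D\ln(1+TX^2/\lambda).$$

We combine many such regressions using the exp-concavity of the square loss.

*Theorem 2.2:* ([Cesa-Bianchi and Lugosi(2006)], Section 3.3) Suppose that the outcomes and the predictions of $N$ experts lie in $[-1,1]$. Average the experts with weights proportional to $\exp(-\frac18\,\text{past square loss})$. This average has regret at most $8\ln N$ to every expert.

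Both theorems hold for each individual sequence. They therefore remain valid when the features depend on our predictions.

## III. Calibrating with Test Filters

Fix $T\ge2$ and $R\ge1$, and let $\ell=\log_2(2mRT)$. The letter $C$ denotes absolute constants. Write $v_{t,0}=\widehat y_t$ and $v_{t,i}=x_{t,i}$ for $1\le i\le m$, and let $v_i$ be the sequence $(v_{t,i})_t$.

A *test of order $d\ge1$* is a sequence

$$f_t=\sum_{i=0}^m\sum_{j=0}^{t-1}g_{i,j}\,v_{t-j,i}$$

whose coefficients, which may be complex, satisfy two conditions:

1. $|g_{i,j}|\le 2Re^{j/T}$ for all $i$ and all $j\ge0$.
2. $\sum_jg_{i,j}z^j=P_i(z)/A(z)$, where $P_0,\dots,P_m,A$ are polynomials of degree at most $d$ and $A(0)=1$.

It is convenient to build a slight discount into our notation. For a power series $F=\sum_jF_jz^j$, put

$$(F*v)_t=\sum_{j=0}^{t-1}e^{2j/T}F_j\,v_{t-j}.$$

Then $(FG)*v=F*(G*v)$. For any finite family of functions $F$ analytic on the closed unit disc,

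$$\sum_F\|F*v\|^2\le e^4\,\|v\|^2\max_{|z|=1}\sum_F|F(z)|^2. \tag{4}$$

To see this, apply Parseval's identity to the sequence $e^{-2t/T}v_t$, extended by zero.

### A. A Banded Regression Algorithm

Let $n$ be the least power of two that is at least $C_0\ell$, where $C_0$ is a sufficiently large absolute constant. Set

$$\varepsilon=2^{-n},\qquad S=\lceil\log_2 2T\rceil,\qquad \lambda=R^{-2}T^{-6}.$$

Thus $2T\le2^S<4T$ and $S+1\le n$. For $1\le s\le S$, let $L_s=n2^s$ and $\omega_s=e^{2\pi\mathrm i/L_s}$. For each residue $a$ modulo $L_s$, let

$$W_{s,a}(z)=\frac1{L_s}\sum_{j<L_s}\omega_s^{-aj}z^j .$$

Apart from the discount, $(W_{s,a}*v)_t$ is a Fourier coefficient of the last $L_s$ values of $v$.

A *block* $b$ consists of a level $s$ and a run of $2^{k+1}\le L_s$ cyclically consecutive residues that starts at a multiple of $2^k$, for some $k\ge0$. There are at most $16nT$ blocks. Every nonempty cyclic interval of residues lies in the run of a block at most four times as large.

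The feature vector $\psi_{t,b}$ contains $\widehat y_t$, together with the real and imaginary parts of $(W_{s,a}*v_i)_t$ for all $a$ in the run and all $0\le i\le m$. Call its dimension $D_b$. Each feature is at most $e^2$ in absolute value. Given $x_t$ and the past, each is an affine function of $\widehat y_t$.

> **Algorithm 1: Banded Calibrated Regression**
>
> At each time $t$, after seeing $x_t$:
>
> 1. For every block $b$, compute the ridge coefficients $\theta_{t,b}$ from the pairs $(\psi_{u,b},y_u)$ with $u<t$.
> 2. Give the clipped ridge regressions the normalized weights $p_{t,b}$ of Theorem 2.2.
> 3. Predict a solution $\widehat y_t\in[-1,1]$ of
> $$\widehat y_t=\sum_bp_{t,b}\,\mathrm{clip}\big(\theta_{t,b}\cdot\psi_{t,b}(\widehat y_t)\big).$$

The fixed point in Step 3 is the device of [Foster and Kakade(2006)]. The algorithm uses $T$ and $R$, but not $d$.

*Theorem 3.1:* Step 3 has a solution, and each round takes $O(m^2T^2\ell^2)$ operations on real numbers.

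*Proof:* The right hand side is a continuous map of $[-1,1]$ into itself, so it has a fixed point. It is piecewise linear with at most two breakpoints per block, so a fixed point can be found by sorting and scanning these. A rank one update of block $b$ costs $O(D_b^2)$, and $\sum_bD_b^2=O(m^2L_S^2)$. Computing all the features directly costs $O(mL_ST)$. ■

*Corollary 3.2:* For every block $b$ and every $\theta\in\mathbb R^{D_b}$,

$$\sum_t(\widehat y_t-y_t)^2\le\sum_t(\theta\cdot\psi_{t,b}-y_t)^2+\lambda\|\theta\|^2+CnD_b .$$

*Proof:* By Step 3, $\widehat y_t$ is the weighted average of the experts' predictions at the realized features. Add the bounds of Theorems 2.1 and 2.2. ■

### B. Splitting a Test into Bands

Everything in this subsection belongs to the analysis and is never computed. Its constants $C$ do not depend on $C_0$.

Fix a test of order $d$ and put $G_i(z)=\sum_je^{-2j/T}g_{i,j}z^j$, so that $f=\sum_iG_i*v_i$. We regard each $G_i$ as a rational function on the whole plane. For $0\le s\le S$, let

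$$h_s=2\pi2^{-s},\qquad \rho_s=1+2^{-s},\qquad \mathcal A_s=\{z:1\le|z|\le\rho_s\}.$$

Since $\rho_S\le e^{1/(2T)}$, summing a geometric series gives

$$|G_i(z)|\le M:=5RT\qquad\text{for }|z|\le\rho_S. \tag{5}$$

The *arcs of generation $s$* are the $2^s$ closed dyadic intervals of angles of length $h_s$. The *box* of such an arc is the part of $\mathcal A_s$ whose arguments lie in the arc. An arc and its box are *bad* if some $|G_i|$ exceeds $eM$ or is infinite somewhere in the box, and *good* otherwise. We always count the arc of generation $0$, the full circle, as bad.

A bad box of generation $s\ge1$ lies inside a bad box of generation $s-1$. By (5), generation $S$ has no bad arcs.

We will use the following fact several times. If $w$ has argument $\pm\varphi$ with $0\le\varphi\le\pi$, then

$$|1-w|\ge\varphi/\pi. \tag{6}$$

Indeed, the distance from $1$ to the ray through $w$ is $\sin(\min\{\varphi,\pi/2\})$.

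The first lemma counts the bad arcs. It rests on the classical comparison of a rational function with a Blaschke product.

*Lemma 3.3:* Each generation has at most $27d$ bad arcs.

*Proof:* Let $s\ge1$, $\delta=2^{-s}$ and $h=h_s$. By (5), any zero of the common denominator in the closed unit disc cancels from all the $G_i$. So the denominator can be written $\prod_{k=1}^d(1-\beta_kz)$ with $|\beta_k|<1$, where some $\beta_k$ may be zero. Put

$$\Theta(z)=\prod_{k=1}^d\frac{z-\bar\beta_k}{1-\beta_kz}.$$

The function $G_i/\Theta$ is analytic on $|z|\ge1$, including infinity, and $|\Theta|=1$ on the unit circle. The maximum principle gives $|G_i|\le M|\Theta|$ on $|z|\ge1$. Moreover,

$$|\Theta(z)|^2=\prod_k(1+u_k(z)),\qquad u_k(z)=\frac{(|z|^2-1)(1-|\beta_k|^2)}{|1-\beta_kz|^2}.$$

Discard the arcs at distance less than $h$ from one of the angles $-\arg\beta_k$, taking $\arg0=0$. This removes at most $3d$ arcs.

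Fix $k$ and let $\Delta=1-|\beta_k|$. Let $z$ lie in the box of a remaining arc, at angular distance $\varphi\ge h$ from $-\arg\beta_k$. Then $|1-\beta_kz|\ge\Delta-\delta$, and by (6) also $|1-\beta_kz|\ge\varphi/\pi\ge2\delta$. Together these give $|1-\beta_kz|\ge(\Delta+\varphi)/5$. Hence

$$u_k(z)\le\frac{150\,\delta\Delta}{(\Delta+\varphi)^2}.$$

The suprema of $u_k$ over the remaining boxes therefore sum to at most

$$2\sum_{j\ge1}\frac{150\,\delta\Delta}{(\Delta+jh)^2}\le\frac{300\,\delta}h<48.$$

So $\sum_ku_k$ exceeds $2$ somewhere in at most $24d$ of these boxes. In all the others $|\Theta|\le e$, and they are good. ■

Next we need a bounded causal filter that is very close to $1$ near one frequency and very close to $0$ far from it. Define

$$\kappa(w)=(1-\nu(w))^n,\qquad \nu(w)=\frac{w}{w+n^2}\Big(\frac w{w+1}\Big)^n .$$

*Lemma 3.4:* Let $\mathrm{Re}\,w\ge0$. Then $|\kappa(w)|\le e$. If $|w|\le\frac12$, then $|1-\kappa(w)|\le\varepsilon$. If $|w|\ge4n^2$, then $|\kappa(w)|\le\varepsilon$.

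*Proof:* Write

$$1-\nu=\frac{n^2}{w+n^2}+\frac{w}{w+n^2}\Big(1-\Big(\frac w{w+1}\Big)^n\Big).$$

Since $|w|\le|w+1|$, the last bracket has modulus at most $n/|w+1|$. It follows that $|1-\nu|\le(n^2+n)/|w+n^2|$. This is always at most $1+1/n$, and it is at most $\frac12$ when $|w|\ge4n^2$. If $|w|\le\frac12$, then $|\nu|\le\varepsilon/(2n^2)$, so $|1-\kappa|\le en|\nu|\le\varepsilon$. ■

We now build a partition of unity from filters that nearly vanish on the bad boxes. The obstacle is Jensen's inequality: an analytic function that is close to $1$ at the origin and has deep notches on the circle must overshoot elsewhere. If $d$ notches are simply multiplied together, their overshoots compound. We spread each overshoot over an arc in which bad arcs are sparse, chosen by the stopping rule of [Calderón and Zygmund(1952)].

*Lemma 3.5:* There is a family of at most $16T$ rational functions $\mu$ whose sum is $1$. Each has a *level* $s\in\{1,\dots,S\}$ and a *band*, which is an interval of angles or the full circle. They satisfy the following.

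(a) A function $\mu$ of level $s$ has no pole in $|z|\le\rho_s$, and $|\mu|\le C$ on $\mathcal A_s$.

(b) For such a $\mu$ and $z\in\mathcal A_s$, we have $|\mu(z)|\le C\varepsilon$ if $\arg z$ is outside the band, or if $z$ is in a bad box of generation $s$.

(c) The bands of level $s$ each have length at least $h_s$, and their lengths sum to at most $Cdn^6h_s$.

(d) $\sum_\mu|\mu|^2\le Cn^4$ on the unit circle.

*Proof:* In the first three steps we fix a generation $s$ and write $h=h_s$. All estimates in these steps are for $z\in\mathcal A_s$.

*Step 1: grouping the bad arcs.* Let $\tau=10^{-4}n^{-4}$. Call a dyadic arc of generation at most $s$ *crowded* if more than a fraction $\tau$ of its subarcs of generation $s$ are bad. Let $\mathcal Q_s$ be the set of maximal crowded arcs. These have disjoint interiors and cover the bad arcs of generation $s$. By Lemma 3.3,

$$\sum_{Q\in\mathcal Q_s}|Q|\le27dh/\tau. \tag{7}$$

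If $Q\in\mathcal Q_s$ is not the full circle, then its parent is not crowded, so its bad fraction is at most $2\tau$.

Let $Q^*$ be the set of angles within $51n^2|Q|$ of the midpoint of $Q$. A given angle lies in $Q^*$ for at most $103n^2$ dyadic arcs $Q$ of each length. So it lies in $Q^*$ for at most $103n^3$ members of $\mathcal Q_s$.

*Step 2: one filter per group.* If $Q\in\mathcal Q_s$ is the full circle, put $\chi_Q=1$. Otherwise proceed as follows. For an arc $J$ with midpoint $\gamma$, let $w_J(z)=1-e^{-\mathrm i\gamma}z/\rho_s$. This has nonnegative real part on $|z|\le\rho_s$. If $z$ is at angular distance $\varphi$ from $\gamma$, then

$$\varphi/\pi\le|w_J(z)|\le\varphi+h/2.$$

With $I$ ranging over the bad arcs of generation $s$ in $Q$, define

$$Z_Q=\prod_{I}\Big(\frac{w_I}{w_I+2h}\Big)^n,\qquad K_Q=\kappa\Big(\frac{w_Q}{4|Q|}\Big),\qquad \chi_Q=K_Q(1-Z_Q).$$

These functions have no poles in $|z|\le\rho_s$, and $|Z_Q|\le1$. On the box of $I$ we have $|w_I|\le h$, so $|Z_Q|\le\varepsilon$ there.

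Let $\varphi$ now be the angular distance from $z$ to the midpoint of $Q$.

- If $\varphi\le|Q|$, then $|w_Q|\le2|Q|$, so $|1-K_Q|\le\varepsilon$ by Lemma 3.4. Hence $|1-\chi_Q|\le|Z_Q|+2\varepsilon$.
- If $\varphi>|Q|$, then every $|w_I|$ is at least $|Q|/(2\pi)$. The product $Z_Q$ has at most $2n\tau|Q|/h$ factors. Each has modulus at most $1$ and is within $4\pi h/|Q|$ of $1$. Hence $|1-Z_Q|\le8\pi n\tau$ and $|\chi_Q|\le70n\tau$.
- If $\arg z\notin Q^*$, then $|w_Q|\ge16n^2|Q|$, so $|\chi_Q|\le2\varepsilon$.

We conclude that $|\chi_Q|\le2e$ everywhere, that $|\chi_Q|\le2\varepsilon$ outside $Q^*$, that $|1-\chi_Q|\le3\varepsilon$ on the bad boxes in $Q$, and that

$$|1-\chi_Q(z)|\le1+2\varepsilon+70n\tau\,\mathbf 1\{\arg z\in Q^*\}. \tag{8}$$

All four statements also hold when $Q$ is the full circle.

*Step 3: one filter per generation.* Put $N_s=\prod_{Q\in\mathcal Q_s}(1-\chi_Q)$. By (8) and Step 1, the product of any subset of these factors has modulus at most

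$$\exp\big(2^{S+1}\varepsilon+70n\tau\cdot103n^3\big)\le3 .$$

So $|N_s|\le3$, and $|N_s|\le9\varepsilon$ on the bad boxes of generation $s$. Ordering $\mathcal Q_s$ arbitrarily gives

$$1-N_s=\sum_{Q\in\mathcal Q_s}\chi'_{s,Q},\qquad \chi'_{s,Q}=\chi_Q\prod_{Q'<Q}(1-\chi_{Q'}).$$

Here $|\chi'_{s,Q}|\le6e$, and $|\chi'_{s,Q}|\le6\varepsilon$ outside $Q^*$.

*Step 4: telescoping.* We have $N_0=0$ because the full circle is bad, and $N_S=1$ because $\mathcal Q_S$ is empty. Therefore

$$1=\sum_{s=1}^S(N_s-N_{s-1})=\sum_{s=1}^S\big[N_s(1-N_{s-1})-N_{s-1}(1-N_s)\big].$$

The functions of level $s$ are $N_s\chi'_{s-1,Q}$ for $Q\in\mathcal Q_{s-1}$, and $-N_{s-1}\chi'_{s,Q}$ for $Q\in\mathcal Q_s$. Each is given the band $Q^*$. There are at most $2\sum_s2^s\le16T$ functions in all.

Since $\mathcal A_s\subset\mathcal A_{s-1}$, Step 3 gives (a) and the first case of (b). Both $N_s$ and $N_{s-1}$ have modulus at most $9\varepsilon$ on the bad boxes of generation $s$, which gives the second case. Part (c) follows from (7). Finally, each angle lies in at most $206n^3S$ bands, so (d) follows from (a) and (b). ■

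Each $\mu$ is small wherever the $G_i$ fail to extend boundedly to radius $\rho_s$. We now show that this gives $\mu G_i$ a memory of about $L_s$ steps, so that $\mu*f$ nearly lies in one block.

*Lemma 3.6:* For each $\mu$ there are a block $b(\mu)$ and a vector $\theta_\mu$, with $\|\theta_\mu\|_\infty\le CM$, such that the sequences $\tilde f_{\mu,t}=\theta_\mu\cdot\psi_{t,b(\mu)}$ satisfy

$$\Big\|\mathrm{Re}f-\sum_\mu\tilde f_\mu\Big\|\le T^{-2},\qquad \sum_\mu\|\tilde f_\mu\|^2\le Cn^4\big(\|f\|+1/T\big)^2,\qquad \sum_\mu D_{b(\mu)}\le Cmdn^8 .$$

*Proof:* Fix $\mu$ of level $s$ and an index $i$. Write $F=\mu G_i$ and $L=L_s$.

Let $\Omega$ be the union of the disc $|z|\le\rho_S$ and the good boxes of generation $s$. This set is star shaped, $F$ has no pole in it, and $|G_i|\le eM$ on it. Its boundary has length at most $4\pi+1$ and has two parts:

- The circular arcs of radius $\rho_s$ over the good arcs. Here $|F|\le CM$.
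- The circular arcs of radius $\rho_S$ over the bad arcs, and the radial segments between good and bad boxes. These lie in bad boxes, so here $|F|\le CM\varepsilon$.

Cauchy's formula on this boundary gives $|F_j|\le CM(\rho_s^{-j}+\varepsilon\rho_S^{-j})$. Since $\rho_s^{-L}\le2^{-n}=\varepsilon$, we get

$$\sum_{j\ge L}|F_j|\le CMT\varepsilon .$$

Let $F^L=\sum_{j<L}F_jz^j$. On the unit circle, $|F^L|\le CM$ everywhere and $|F^L|\le CMT\varepsilon$ outside the band. Fourier inversion gives

$$F^L=\sum_{a\bmod L}F^L(\omega_s^a)\,W_{s,a}.$$

Let $\tilde F_{\mu,i}$ be the part of this sum for which the angle $2\pi a/L$ lies in the band. On the unit circle $|W_{s,a}|\le1$, and $L\le4nT$, so there

$$|\mu G_i-\tilde F_{\mu,i}|\le CnMT^2\varepsilon .$$

Let $b(\mu)$ be a smallest block of level $s$ that contains the retained residues, and put

$$\tilde f_\mu=\mathrm{Re}\sum_i\tilde F_{\mu,i}*v_i.$$

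This is a linear combination of the features of $b(\mu)$, with coefficients at most $CM$. We have $\mu*f=\sum_i(\mu G_i)*v_i$ and $\|v_i\|\le\sqrt T$. So by (4), for $C_0$ large enough,

$$\sum_\mu\|\mathrm{Re}(\mu*f)-\tilde f_\mu\|\le CmnMT^{7/2}\varepsilon\le T^{-2}.$$

The first claim follows because $\sum_\mu\mu*f=f$. The second follows because (4) and Lemma 3.5(d) give $\sum_\mu\|\mu*f\|^2\le Cn^4\|f\|^2$.

For the third, note that the angles $2\pi a/L_s$ are spaced $h_s/n$ apart. By Lemma 3.5(c), the functions of one level retain at most $Cdn^7$ residues in total. There are at most $n$ levels, and each residue contributes $2(m+1)$ features. ■

### C. Convergence Rates

We can now prove the calibration theorem.

*Theorem 3.7:* There is a $K\le Cm\ell^{13}$ such that the following holds for all sequences $x_t\in[-1,1]^m$ and $y_t\in[-1,1]$. For every $d\ge1$ and every test $f$ of order $d$, Algorithm 1 satisfies

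$$\Big|\sum_{t=1}^Tf_t(y_t-\widehat y_t)\Big|\le\sqrt{Kd}\,\big(\|f\|+1/T\big).$$

*Proof:* Let $r=y-\widehat y$, so that $\|r\|\le2\sqrt T$, and let $E=\|f\|+1/T$. Multiplying a test by a complex number of modulus one gives another test. So it suffices to bound $\langle\mathrm{Re}f,r\rangle$ from above.

If $mdn^5>T^2$, the Cauchy–Schwarz inequality proves the claim. Otherwise put $\alpha=\sqrt{mdn^5}/E$, which is at most $T^2$.

For each $\mu$, apply Corollary 3.2 in block $b(\mu)$ to the predictor $\widehat y+\alpha\tilde f_\mu$. This is allowed because $\widehat y_t$ is a feature. By the choice of $\lambda$, its ridge penalty is at most $CD_{b(\mu)}$. Hence $\|r\|^2\le\|r-\alpha\tilde f_\mu\|^2+CnD_{b(\mu)}$, that is,

$$2\alpha\langle\tilde f_\mu,r\rangle\le\alpha^2\|\tilde f_\mu\|^2+CnD_{b(\mu)} .$$

Summing over $\mu$ and using the three parts of Lemma 3.6,

$$\langle\mathrm{Re}f,r\rangle\le C\alpha n^4E^2+\frac{Cmdn^9}\alpha+2T^{-3/2}\le C\sqrt{mdn^{13}}\;E .$$

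Since $n<2C_0\ell$, this proves the theorem. ■

## IV. Competing with Linear Systems

We first return to the systems of the Introduction.

*Corollary 4.1:* Let $q$ be the output of a system (1) with $d$ states. Suppose that every entry of $c^\top\Phi^jB$ is at most $Re^{j/T}$ in absolute value, for all $j\ge0$. Then, for all sequences $x_t\in[-1,1]^m$ and $y_t\in[-1,1]$, Algorithm 1 satisfies

$$\mathrm{Reg}(q)\le C\,m\,d\,\ell^{13}.$$

*Proof:* The sequence $f=q-\widehat y$ is a test of order $d$, with $A(z)=\det(I-z\Phi)$ and $P_0=-A$. By (2) and Theorem 3.7,

$$\mathrm{Reg}(q)\le2\sqrt{Kd}\,(\|f\|+1)-\|f\|^2\le Kd+2\sqrt{Kd}.\qquad■$$

The hypothesis holds, for example, if $\|\Phi\|\le1$ and $\|c\|\|B\|\le R$. The eigenvalues may then lie anywhere in the closed unit disc, arbitrarily close to each other. An impulse response that grows like a fixed power of $j$ only changes $\ell$ by a constant factor. A nonzero initial state is covered by one more input, equal to $1$ at time $1$ and $0$ afterwards.

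Filtering our own predictions is what makes this proof work. If we tested $q$ and $\widehat y$ separately, the error would scale with their norms rather than with $\|q-\widehat y\|$, and the negative term in (2) could not absorb it.

### A. Systems of Any Order

Now let $m=1$. For a real sequence $g$, let $q_t=\sum_{j<t}g_jx_{t-j}$, and consider the discounted Hankel matrix

$$H_g=\big(e^{-(i+j)/T}g_{i+j}\big)_{i,j\ge0}.$$

Let $\sigma_k(g)$ be its $k$th singular value, meaning its distance in operator norm from the operators of rank less than $k$. The discount multiplies the usual Hankel matrix by a contraction on each side. So these values are at most the usual Hankel singular values. They are also finite for any bounded impulse response, since $\sigma_1(g)\le2T\sup_j|g_j|$.

For a nonincreasing sequence $\sigma$, put

$$\Psi(\sigma)=\max_{1\le k\le T}\min\big\{k,\ \sigma_k\sqrt{kT}\big\}.$$

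We use two classical facts (see [Peller(2003)], Chapters 1 and 4).

- By the theorem of [Adamyan, Arov and Krein(1971)], a bounded Hankel matrix is within its $k$th singular value of some *Hankel* matrix of rank less than $k$.
- By Kronecker's theorem, if $(c_{i+j})$ has rank at most $k$, then $\sum_jc_jz^j$ is a ratio of polynomials of degree at most $k$.

*Theorem 4.2:* For all sequences $x_t,y_t\in[-1,1]$ and every $g$ with $\sigma_1(g)\le R$, Algorithm 1 satisfies

$$\mathrm{Reg}(q)\le C\ell^{13}\big(1+\Psi(\sigma(g))\big).$$

*Proof:* Write $\sigma_k=\sigma_k(g)$, $\Psi=\Psi(\sigma)$ and $r=y-\widehat y$. Choose $g^{(k)}$ so that $H_{g^{(k)}}$ has rank less than $k$ and $\|H_g-H_{g^{(k)}}\|\le\sigma_k$. Let $q^{(k)}$ be its output.

The entries of a matrix are bounded by its norm. So the coefficients of $g^{(k)}$ and of $g^{(2k)}-g^{(k)}$ are at most $2Re^{j/T}$. Thus $q^{(k)}-\widehat y$ is a test of order $k$, and $q^{(2k)}-q^{(k)}$ is a test of order $3k$.

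We claim that, with $\eta=e(1+\lceil\log_2T\rceil)$,

$$\|q-q^{(k)}\|\le\eta\,\sigma_k\sqrt T. \tag{9}$$

Let $c_j=e^{-j/T}(g_j-g_j^{(k)})$, and consider the lower triangular $T\times T$ matrix $(c_{t-u})_{u\le t}$. Group its off-diagonal entries by the highest binary digit in which $t-1$ and $u-1$ differ. Each group consists of rectangles with disjoint rows and disjoint columns. After its columns are reversed, each rectangle is a submatrix of $H_g-H_{g^{(k)}}$. So each group has norm at most $\sigma_k$, as does the diagonal. Conjugating by $\mathrm{diag}(e^{t/T})$ removes the discount and costs at most a factor $e$. This proves (9).

Let $k_0$ be the least of $1,2,4,\dots$ that exceeds $\Psi$, so $k_0\le2\Psi+1$. If $k_0>T$, the trivial bound $\mathrm{Reg}(q)\le4T$ suffices. Otherwise, let $k_1$ be the largest power of two that is at most $T$. For $k_0\le k\le T$ we have $k>\Psi$, which forces $\sigma_k\sqrt{kT}\le\Psi$. So (9) gives

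$$\|q-q^{(k)}\|\le\eta\Psi/\sqrt k .$$

With $k$ ranging over the powers of two in $[k_0,k_1)$, write

$$f=q-\widehat y=\big(q^{(k_0)}-\widehat y\big)+\sum_k\big(q^{(2k)}-q^{(k)}\big)+\big(q-q^{(k_1)}\big).$$

We bound the inner product of each term with $r$, in absolute value.

- By Theorem 3.7, the first term contributes at most $\sqrt{Kk_0}\,\big(\|f\|+\eta\Psi/\sqrt{k_0}+1/T\big)$.
- By Theorem 3.7, each of the at most $\eta$ middle terms contributes at most $\sqrt{3Kk}\,\big(2\eta\Psi/\sqrt k+1/T\big)$.
- By Cauchy–Schwarz and $k_1>T/2$, the last term contributes at most $3\eta\Psi$.

Therefore

$$\langle f,r\rangle\le\sqrt{Kk_0}\,\|f\|+C\sqrt K\eta^2(1+\Psi).$$

By (2), $\mathrm{Reg}(q)\le Kk_0+C\sqrt K\eta^2(1+\Psi)$, which proves the theorem. ■

The last step is a chaining argument, as in [Rakhlin and Sridharan(2014)] and [Gaillard and Gerchinovitz(2015)]. Here the algorithm does not have to build the chain, since it is already calibrated on every link.

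### B. A Matching Lower Bound

*Theorem 4.3:* Let $\bar\sigma_1\ge\bar\sigma_2\ge\dots\ge0$. There is an input sequence $x_t\in\{-1,1\}$ such that, when the $y_t$ are independent uniform signs, every forecaster has

$$\mathbb E\sup_{g:\ \sigma_j(g)\le\bar\sigma_j\ \forall j}\mathrm{Reg}(q)\ \ge\ \frac{\Psi(\bar\sigma)}{C\sqrt{\ln T}} .$$

*Proof:* Take the Rudin–Shapiro signs, which satisfy $|\sum_{t\le T}x_tz^t|\le5\sqrt T$ on the unit circle [Rudin(1959)]. Fix $k\le T$. Let $X$ be the $T\times k$ matrix with entries $x_{t-j}$ for $0\le j<k$, where $x_t=0$ for $t\le0$. By Parseval's identity, $\|X\|\le5\sqrt T$.

Put $u=X^\top y$. Then $\|u\|^2\le kT^2$, and

$$\mathbb E\|u\|^2=\sum_{j<k}(T-j)\ge kT/2.$$

For $|z|=1$, the polynomial $u(z)=\sum_ju_jz^j$ is a linear form in $y$ whose coefficient vector has norm at most $5\sqrt{kT}$. Its derivative in $z$ is at most $T^3$. Apply Hoeffding's inequality at $7T^3$ equally spaced points of the circle. With probability at least $1-1/(4T)$, this gives

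$$\max_{|z|=1}|u(z)|\le V:=C\sqrt{kT\ln T}.$$

Call this event $\mathcal E$. Then $\mathbb E[\|u\|^2\mathbf 1_{\mathcal E}]\ge kT/4$.

Let $\alpha=\min\{1/(25T),\ \bar\sigma_k/V\}$ and $g=\alpha u\mathbf 1_{\mathcal E}$, padded with zeros. The matrix $H_g$ has rank at most $k$ and norm at most $\max_{|z|=1}|\sum_jg_jz^j|\le\bar\sigma_k$. So $g$ is in the class. On $\mathcal E$ its loss is

$$T-2\alpha\|u\|^2+\alpha^2\|Xu\|^2\le T-\alpha\|u\|^2,$$

and otherwise its loss is $T$. Every forecaster has expected loss at least $T$. So the expected regret is at least

$$\frac{\alpha kT}4=\min\Big\{\frac k{100},\ \frac{\bar\sigma_kkT}{4V}\Big\}.$$

Maximizing over $k$ completes the proof. ■

Thus, whenever $T^{-1/2}\le\bar\sigma_1\le R$, the minimax regret is $\Psi(\bar\sigma)$ up to powers of $\ell$. Algorithm 1 attains it for all such profiles simultaneously. Here are some examples with one input.

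| Class of filters | Minimax regret, up to logarithms |
|---|---|
| $d\le T$ states, impulse response bounded by $1$ | $d$ |
| $\sum_k\sigma_k\le1$ | $T^{1/3}$ |
| $\sigma_k\le k^{-p}$ with $p\ge1/2$ | $T^{1/(2p+1)}$ |
| $\sigma_k\le k^{-p}$ with $0<p<1/2$ | $T^{1-p}$ |

In the first row, the upper bound is Corollary 4.1, and the lower bound is the construction above with $k=d$ and $\bar\sigma_d=1$. In the second row, the constraint implies $\sigma_k\le1/k$. The filters constructed for that profile have rank at most $k$ and norm at most $1/k$, so they satisfy the constraint.

## V. What about the Stochastic Case?

Suppose that the data are random and bounded as above. Suppose also that the conditional mean of $y_t$, given $x_t$ and the past, is the output $q_t$ of a fixed filter. Then $\mathbb E\,\mathrm{Reg}(q)=\mathbb E\sum_t(\widehat y_t-q_t)^2$. So under their hypotheses, Corollary 4.1 and Theorem 4.2 also bound the total estimation error. No mixing or persistent excitation is needed, and the inputs may be chosen by feedback.

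Rescaling extends all the bounds to data in $[-Y,Y]$, at the price of a factor $Y^2$. For a process whose range is much larger than its innovations, one would like the innovation variance in place of $Y^2$. We have not proved this. Nor have we tried to optimize the power $\ell^{13}$ or the running time, both of which are too large for practical use.

## References

[Adamyan, Arov and Krein(1971)] V. M. Adamyan, D. Z. Arov and M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR-Sbornik*, 15, 1971.

[Azoury and Warmuth(2001)] K. S. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43(3), 2001.

[Blum and Mansour(2007)] A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 8, 2007.

[Calderón and Zygmund(1952)] A. P. Calderón and A. Zygmund. On the existence of certain singular integrals. *Acta Mathematica*, 88, 1952.

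[Cesa-Bianchi and Lugosi(2006)] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[Foster and Kakade(2006)] D. P. Foster and S. M. Kakade. Calibration via regression. *IEEE Information Theory Workshop*, 2006.

[Gaillard and Gerchinovitz(2015)] P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

[Ghai et al.(2020)] U. Ghai, H. Lee, K. Singh, C. Zhang and Y. Zhang. No-regret prediction in marginally stable systems. *COLT*, 2020.

[Hazan et al.(2017)] E. Hazan, K. Singh and C. Zhang. Learning linear dynamical systems via spectral filtering. *NeurIPS*, 2017.

[Hazan et al.(2018)] E. Hazan, H. Lee, K. Singh, C. Zhang and Y. Zhang. Spectral filtering for general linear dynamical systems. *NeurIPS*, 2018.

[Ljung(1977)] L. Ljung. On positive real transfer functions and the convergence of some recursive schemes. *IEEE Transactions on Automatic Control*, 22, 1977.

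[Marsden and Hazan(2026)] A. Marsden and E. Hazan. The power of second order methods for sequence preconditioning. arXiv:2605.08390, 2026.

[Ostrovskii(2024)] D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv preprint, 2024.

[Pai and Zheng(2026)] C.-F. Pai and Y. Zheng. Online nonstochastic prediction: Logarithmic regret via predictive online least squares. arXiv:2605.04364, 2026.

[Peller(2003)] V. V. Peller. *Hankel Operators and Their Applications*. Springer, 2003.

[Rakhlin and Sridharan(2014)] A. Rakhlin and K. Sridharan. Online nonparametric regression. *COLT*, 2014.

[Rashidinejad et al.(2020)] P. Rashidinejad, J. Jiao and S. Russell. SLIP: Learning to predict in unknown dynamical systems with long-term memory. *NeurIPS*, 2020.

[Rudin(1959)] W. Rudin. Some theorems on Fourier coefficients. *Proceedings of the AMS*, 10, 1959.

[Shah et al.(2012)] P. Shah, B. N. Bhaskar, G. Tang and B. Recht. Linear system identification via atomic norm regularization. *IEEE Conference on Decision and Control*, 2012.

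[Tsiamis and Pappas(2020)] A. Tsiamis and G. J. Pappas. Online learning of the Kalman filter with logarithmic regret. arXiv preprint, 2020.

[Vovk(2001)] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69, 2001.
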